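# A Short Proof of the HSIC Expansion in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Which associations the Hilbert-Schmidt independence criterion (HSIC) can see depends on the dimensions of the data. The main theorem of Zhang, Zhang & Zhou (2023) makes this precise by expanding HSIC in terms of the lowest-order moments that carry dependence. We give a short proof based on one product identity and a count of degrees. When one dimension diverges, we obtain their statement with a sharper remainder. When both diverge, the same argument gives their expansion, under their hypotheses, up to one explicit cross term. This term is negligible if the dimensions are polynomially comparable, and it is zero if the vectors have exponential moments. A counterexample shows that it cannot always be omitted, so the second part of the published statement needs such a qualification.

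## 1 Introduction

Consider random vectors $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$ whose dimensions may grow with the sample size $n$. The HSIC (Gretton et al., 2007) measures their dependence through a pair of kernels. For characteristic kernels it vanishes only under independence, but in high dimensions it can be too small to detect.

Several works quantify this loss. Zhu et al. (2020) found that only linear dependence remains visible when the dimensions greatly exceed $n$. Gao et al. (2021) identified nonlinear alternatives that the distance correlation detects in moderate dimensions. Han & Shen (2021) obtained precise expansions for Gaussian data. In the two-sample problem, Yan & Zhang (2023) expressed the maximum mean discrepancy through the first moments that differ. For HSIC, the general description is Theorem 3 of Zhang, Zhang & Zhou (2023), hereafter ZZZ, from which the two headline conditions of that paper are derived. It has two parts:

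- If only $p$ diverges, the leading term is built from the first conditional moments of $\mathbf x$ given $\mathbf y$ that are not constant.
- If $p$ and $q$ both diverge, it is built from the first nonzero covariances between polynomials of $\mathbf x$ and of $\mathbf y$.

The only proof we know is in their Section S.6. It expands every Taylor term of the kernel in three centered variables, eliminates terms by repeated conditioning, and then undoes the centering. The second part needs further expansions of the doubly centered kernels and a second elimination argument.

In this paper, we replace those calculations by one observation: a monomial in $(\mathbf x_1,\mathbf x_2)$ of total degree at most $2s$ has degree below $s$ in one argument, unless it has degree exactly $s$ in both. Our contributions are as follows.

1. We derive both parts from one short lemma. The lower Taylor terms are never expanded, and no centering has to be undone.
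2. We bound the remainders in $L^2$, with explicit rates. This justifies taking their expectations, which the $o_p$ bounds in ZZZ do not.
3. We determine exactly when the second part holds as published, and show that it can fail.

The ingredients have precedents. Taylor expansion at the mean squared distance is also the starting point of ZZZ and of Yan & Zhang (2023); see El Karoui (2010) for an earlier use. Counting degrees in $\|\mathbf x_1-\mathbf x_2\|^{2s}$ is a device from radial basis function theory (Micchelli, 1986; Schaback, 2005), and the index inequality behind equation (S.8) of ZZZ is an instance of it. Our counterexample uses Stieltjes' perturbation of the lognormal law (see Heyde, 1963).

Section 2 writes HSIC as a bilinear form. Section 3 states the assumptions and the lemma, Section 4 states the expansion, and Section 5 concludes. The proofs are in the Supplement.

## 2 Preliminaries

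Let $(\mathbf x_i,\mathbf y_i)$, $i=1,\dots,4$, be independent copies of $(\mathbf x,\mathbf y)$. For positive definite kernels $K$ and $L$,

$$
\begin{aligned}
\mathrm{HSIC}(\mathbf x,\mathbf y)={}&E\{K(\mathbf x_1,\mathbf x_2)L(\mathbf y_1,\mathbf y_2)\}+E\{K(\mathbf x_1,\mathbf x_2)\}E\{L(\mathbf y_1,\mathbf y_2)\}\\
&-2E\{K(\mathbf x_1,\mathbf x_2)L(\mathbf y_1,\mathbf y_3)\}.
\end{aligned}
$$

We extend this to arbitrary square-integrable $F(\mathbf x_1,\mathbf x_2)$ and $G(\mathbf y_1,\mathbf y_2)$ by the usual double centering:

$$
\langle F,G\rangle\stackrel{\rm def}{=}E\big[\{F(\mathbf x_1,\mathbf x_2)-F(\mathbf x_1,\mathbf x_4)-F(\mathbf x_3,\mathbf x_2)+F(\mathbf x_3,\mathbf x_4)\}\,G(\mathbf y_1,\mathbf y_2)\big].
$$

Relabeling the copies moves the four-term difference from $F$ to $G$, so $\mathbf x$ and $\mathbf y$ play symmetric roles. By the definition and the Cauchy-Schwarz inequality,

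$$
\mathrm{HSIC}(\mathbf x,\mathbf y)=\langle K,L\rangle,\qquad |\langle F,G\rangle|\le4\|F\|_{L^2}\|G\|_{L^2}.\tag{1}
$$

If $F=f(\mathbf x_1)g(\mathbf x_2)$, the four-term difference is $\{f(\mathbf x_1)-f(\mathbf x_3)\}\{g(\mathbf x_2)-g(\mathbf x_4)\}$. Averaging over $\mathbf x_3$ and $\mathbf x_4$ gives the product identity

$$
\langle f(\mathbf x_1)g(\mathbf x_2),G\rangle=E\big[\{f(\mathbf x_1)-Ef(\mathbf x)\}\{g(\mathbf x_2)-Eg(\mathbf x)\}\,G(\mathbf y_1,\mathbf y_2)\big].\tag{2}
$$

## 3 Kernel Expansion in High Dimensions

We work in the setting of ZZZ. Let $\mathbf z\in\mathbb R^d$ stand for $\mathbf x$ or $\mathbf y$, and put $\mathbf z^*=\mathbf z/\gamma_{\mathbf z}$ for a bandwidth $\gamma_{\mathbf z}$. The kernels are

$$
K=k_0(\|\mathbf x_1^*-\mathbf x_2^*\|^2),\qquad L=l_0(\|\mathbf y_1^*-\mathbf y_2^*\|^2),
$$

with fixed functions $k_0$ and $l_0$. Positive definiteness bounds them by $k_0(0)$ and $l_0(0)$. By translation invariance we may take $E\mathbf z=\mathbf 0$. Write $\tau_{\mathbf z}=E\|\mathbf z_1^*-\mathbf z_2^*\|^2$. The assumptions of ZZZ are:

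(A1) For some $\kappa_{\mathbf z}>0$ and every $j\in\mathbb N^+$, $E(\|\mathbf z^*\|^2-E\|\mathbf z^*\|^2)^{2j}\asymp E(\mathbf z_1^{*\mathrm T}\mathbf z_2^*)^{2j}\asymp d^{-j\kappa_{\mathbf z}}$.

(A2) Around $\tau_{\mathbf x}$ and $\tau_{\mathbf y}$, respectively, the first two derivatives of $k_0$ and $l_0$ stay uniformly away from zero and infinity in absolute value.

We read "around $\tau$" as "on $(\tau-2r,\tau+2r)$ for a fixed $r>0$", so that $\tau\ge2r$. The theorem also involves higher derivatives, whose regularity ZZZ take for granted. What we use, when $p\to\infty$, is that

$$
\text{each derivative of }k_0\text{ is bounded on }\{t\ge0:|t-\tau_{\mathbf x}|\le r\},\text{ uniformly in }n,\tag{3}
$$

and likewise for $l_0$ when $q\to\infty$. This is evident for the Laplacian kernel, and it holds for the Gaussian kernel even if $\tau_{\mathbf x}\to0$.

We remark that (3) is not an extra assumption. If $k_0$ is measurable and gives a positive definite kernel in every dimension, then $k_0(t)=\int_{[0,\infty)}e^{-\lambda t}\mu(d\lambda)$ for $t>0$, with $\mu$ a finite measure (Schoenberg, 1938; Gneiting & Sasvári, 1999). Its $j$-th derivative is then at most $\mu([0,\infty))\,j!/t^j$ in absolute value, which gives (3).

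Put $\epsilon=p^{-\kappa_{\mathbf x}/2}$, $\delta=q^{-\kappa_{\mathbf y}/2}$ and $\phi_{a,c}(\mathbf z)=\|\mathbf z^*\|^{2a}\mathbf z^{*\otimes c}$, where $\otimes$ is the Kronecker product. Let $k_0^{(j)}$ and $l_0^{(j)}$ be the derivatives at $\tau_{\mathbf x}$ and $\tau_{\mathbf y}$. With $D=\|\mathbf x_1^*-\mathbf x_2^*\|^2-\tau_{\mathbf x}$, define two polynomials in $(\mathbf x_1,\mathbf x_2)$:

$$
T^{\mathbf x}_m=\sum_{j=0}^m\frac{k_0^{(j)}}{j!}D^j,\qquad
Z^{\mathbf x}_s=k_0^{(s)}\sum_{2a+c=s}\frac{(-2)^c}{a!\,a!\,c!}\,\phi_{a,c}(\mathbf x_1)^{\mathrm T}\phi_{a,c}(\mathbf x_2).
$$

Define $T^{\mathbf y}_m$ and $Z^{\mathbf y}_s$ in the same way from $l_0$. Call a polynomial in two vector arguments *$s$-low* if each of its monomials has degree less than $s$ in at least one of the arguments. Such polynomials form a linear space.

**Lemma 1.** *Assume (A1) and (A2), and let $p\to\infty$. For all fixed $m\ge0$ and $s\ge1$,*

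1. $\|K-T^{\mathbf x}_m\|_{L^2}=O(\epsilon^{m+1})$;
2. *$T^{\mathbf x}_{s-1}$ and $T^{\mathbf x}_s-Z^{\mathbf x}_s$ are $s$-low.*

*The same holds for $L$, $\mathbf y$ and $\delta$ when $q\to\infty$.*

## 4 Expansion of HSIC in High Dimensions

For a vector-valued function $\mathbf u$ of $\mathbf x$, ZZZ measure conditional mean dependence, in the manner of Shao & Zhang (2014), by

$$
\mathrm{MD}^2(\mathbf u\mid\mathbf y)=E\{(\mathbf u_1-E\mathbf u)^{\mathrm T}(\mathbf u_2-E\mathbf u)L(\mathbf y_1,\mathbf y_2)\}.
$$

**Theorem 1.** *Assume (A1) and (A2), and fix $s,s_1,s_2\in\mathbb N^+$.*

*1. Let $p\to\infty$ with $q$ fixed. If $E(\mathbf x^{\otimes t}\mid\mathbf y)=E(\mathbf x^{\otimes t})$ for all $t<s$, then $\mathrm{HSIC}(\mathbf x,\mathbf y)=O(\epsilon^s)$, and*

$$
\mathrm{HSIC}(\mathbf x,\mathbf y)=k_0^{(s)}\sum_{2a+c=s}\frac{(-2)^c}{a!\,a!\,c!}\,\mathrm{MD}^2\{\phi_{a,c}(\mathbf x)\mid\mathbf y\}+O(\epsilon^{s+1}).\tag{4}
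$$

*2. Let $p,q\to\infty$. Suppose that $\mathrm{cov}(\mathbf x^{\otimes t_1},\mathbf y^{\otimes t_2})=\mathbf 0$ whenever $t_1<s_1$ or $t_2<s_2$, and put*

$$
\Gamma=\langle K,T^{\mathbf y}_{s_2-1}\rangle+\langle T^{\mathbf x}_{s_1-1},L\rangle .
$$

*Then $\mathrm{HSIC}(\mathbf x,\mathbf y)-\Gamma=O(\epsilon^{s_1}\delta^{s_2})$, and*

$$
\begin{aligned}
\mathrm{HSIC}(\mathbf x,\mathbf y)-\Gamma={}&\sum_{2a_1+c_1=s_1}\ \sum_{2a_2+c_2=s_2}\frac{k_0^{(s_1)}(-2)^{c_1}}{a_1!\,a_1!\,c_1!}\,\frac{l_0^{(s_2)}(-2)^{c_2}}{a_2!\,a_2!\,c_2!}\,\big\|\mathrm{cov}\{\phi_{a_1,c_1}(\mathbf x),\phi_{a_2,c_2}(\mathbf y)\}\big\|_F^2\\
&+O\{\epsilon^{s_1}\delta^{s_2}(\epsilon+\delta)\}.
\end{aligned}\tag{5}
$$

Part 1 is the first part of Theorem 3 of ZZZ, with $o(\epsilon^s)$ improved to $O(\epsilon^{s+1})$. Their second part is our part 2 with $\Gamma$ deleted and with remainder $o(\epsilon^{s_1}\delta^{s_2})$. It therefore holds if and only if $\Gamma=o(\epsilon^{s_1}\delta^{s_2})$. The next Proposition shows that this is the usual situation.

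**Proposition 1.** *In part 2 of Theorem 1, any one of the following conditions implies $\Gamma=o(\epsilon^{s_1}\delta^{s_2})$:*

- *(i) $\log p\asymp\log q$.*
- *(ii) The moment hypothesis holds in the conditional form of part 1: $E(\mathbf x^{\otimes t}\mid\mathbf y)$ is constant for $t<s_1$, and $E(\mathbf y^{\otimes t}\mid\mathbf x)$ is constant for $t<s_2$.*
- *(iii) For each $n$, there is $c>0$ with $Ee^{c\|\mathbf x\|}+Ee^{c\|\mathbf y\|}<\infty$.*

*Under (ii) or (iii), $\Gamma=0$.*

Condition (i) holds whenever $p$ and $q$ grow like powers of $n$, and (ii) is automatic when $s_1=s_2=1$. The published statement can thus fail only when heavy tails occur together with extremely unbalanced dimensions. Such failures do exist.

**Proposition 2.** *There are distributions that satisfy all hypotheses of part 2, with Gaussian kernels and $(s_1,s_2)=(1,3)$, for which $\mathrm{HSIC}(\mathbf x,\mathbf y)/(\epsilon^{s_1}\delta^{s_2})\to\infty$.*

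The argument in ZZZ loses $\Gamma$ when it multiplies the two kernel expansions. The remainder of one kernel then meets the low-order terms of the other. That remainder is not a polynomial, so the covariance hypothesis does not apply to it.

## 5 Conclusion and Discussion

The expansion has a simple explanation. The moment hypothesis removes every $s$-low polynomial, and up to such polynomials the Taylor polynomial of order $s$ equals $Z_s$.

The proof also uses less than is assumed. Only the upper bounds in (A1) are needed, and (A2) enters only through (3). Part 1 needs nothing about $L$ beyond $\|L\|_{L^2}=O(1)$, so $q$ may vary there and $L$ need not be isotropic. We have not revisited the sampling results of ZZZ (their Theorems 1 and 2), on which the expansion does not depend.

## References

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* 38, 1–50.

Gao, L., Fan, Y., Lv, J. & Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *Ann. Statist.* 49, 1999–2020.

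Gneiting, T. & Sasvári, Z. (1999). The characterization problem for isotropic covariance functions. *Math. Geol.* 31, 105–111.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. & Smola, A. (2007). A kernel statistical test of independence. *NeurIPS* 20.

Han, Q. & Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

Heyde, C. C. (1963). On a property of the lognormal distribution. *J. Roy. Statist. Soc. B* 25, 392–393.

Micchelli, C. A. (1986). Interpolation of scattered data: distance matrices and conditionally positive definite functions. *Constr. Approx.* 2, 11–22.

Schaback, R. (2005). Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.* 21, 293–317.

Schoenberg, I. J. (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39, 811–841.

Shao, X. & Zhang, J. (2014). Martingale difference correlation and its use in high-dimensional variable screening. *J. Amer. Statist. Assoc.* 109, 1302–1318.

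Yan, J. & Zhang, X. (2023). Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. *Biometrika* 110, 411–430. arXiv:2201.00073.

Zhang, T., Zhang, Y. & Zhou, T. (2023). Statistical insights into HSIC in high dimensions. *NeurIPS* 36.

Zhu, C., Zhang, X., Yao, S. & Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist.* 48, 3366–3394.

# Supplement

## S.1 Proof of Lemma 1

For all $t\ge0$, with $C_m$ independent of $n$,

$$
\Big|k_0(t)-\sum_{j=0}^m\frac{k_0^{(j)}}{j!}(t-\tau_{\mathbf x})^j\Big|\le C_m|t-\tau_{\mathbf x}|^{m+1}.
$$

For $|t-\tau_{\mathbf x}|\le r$, this is Taylor's theorem with (3). For $|t-\tau_{\mathbf x}|>r$, each term on the left obeys such a bound separately, because $k_0$ and the coefficients are bounded. Moreover,

$$
D=(\|\mathbf x_1^*\|^2-E\|\mathbf x^*\|^2)+(\|\mathbf x_2^*\|^2-E\|\mathbf x^*\|^2)-2\mathbf x_1^{*\mathrm T}\mathbf x_2^*,
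$$

so (A1) and Minkowski's inequality give $ED^{2m+2}=O(\epsilon^{2m+2})$. This proves the first assertion.

Every polynomial of total degree below $2s$ is $s$-low. This covers $T^{\mathbf x}_{s-1}$, and all of $T^{\mathbf x}_s$ except its homogeneous part of degree $2s$, which is

$$
\frac{k_0^{(s)}}{s!}\|\mathbf x_1^*-\mathbf x_2^*\|^{2s}=k_0^{(s)}\sum_{a+b+c=s}\frac{(-2)^c}{a!\,b!\,c!}\|\mathbf x_1^*\|^{2a}\|\mathbf x_2^*\|^{2b}(\mathbf x_1^{*\mathrm T}\mathbf x_2^*)^c.
$$

A summand has degrees $s+a-b$ and $s-a+b$ in the two arguments, so it is $s$-low unless $a=b$. The summands with $a=b$ add up to $Z^{\mathbf x}_s$. $\square$

## S.2 Proof of Theorem 1

*Part 1.* Let $f$ and $g$ be monomials with $\deg f<s$. Then $E\{f(\mathbf x)\mid\mathbf y\}=Ef(\mathbf x)$, so conditioning on $(\mathbf y_1,\mathbf x_2,\mathbf y_2)$ shows that (2) is zero. The case $\deg g<s$ is symmetric. Hence $\langle F,L\rangle=0$ for every $s$-low $F$. By Lemma 1 and (1),

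$$
\langle K,L\rangle=\langle K-T^{\mathbf x}_{s-1},L\rangle=O(\epsilon^s),\qquad
\langle K-Z^{\mathbf x}_s,L\rangle=\langle K-T^{\mathbf x}_s,L\rangle=O(\epsilon^{s+1}).
$$

Applying (2) to each coordinate of $\phi_{a,c}$ shows that $\langle Z^{\mathbf x}_s,L\rangle$ is the leading term of (4).

*Part 2.* For monomials $f,g,u,v$, identity (2) factors as

$$
\langle f(\mathbf x_1)g(\mathbf x_2),u(\mathbf y_1)v(\mathbf y_2)\rangle=\mathrm{cov}\{f(\mathbf x),u(\mathbf y)\}\,\mathrm{cov}\{g(\mathbf x),v(\mathbf y)\}.\tag{S.1}
$$

Hence, for polynomials $F$ and $G$,

$$
\langle F,G\rangle=0\quad\text{if $F$ is $s_1$-low or $G$ is $s_2$-low.}\tag{S.2}
$$

In particular $\langle T^{\mathbf x}_{s_1-1},T^{\mathbf y}_{s_2-1}\rangle=0$. By Lemma 1 and (1),

$$
\mathrm{HSIC}(\mathbf x,\mathbf y)-\Gamma=\langle K-T^{\mathbf x}_{s_1-1},\,L-T^{\mathbf y}_{s_2-1}\rangle=O(\epsilon^{s_1}\delta^{s_2}).
$$

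By the same bounds, replacing $K$ and $L$ in the middle expression by $T^{\mathbf x}_{s_1}$ and $T^{\mathbf y}_{s_2}$ changes it by $O\{\epsilon^{s_1}\delta^{s_2}(\epsilon+\delta)\}$. Its two arguments then differ from $Z^{\mathbf x}_{s_1}$ and $Z^{\mathbf y}_{s_2}$ by an $s_1$-low and an $s_2$-low polynomial. By (S.2), it becomes $\langle Z^{\mathbf x}_{s_1},Z^{\mathbf y}_{s_2}\rangle$. Applying (S.1) coordinatewise identifies this with the double sum in (5). $\square$

## S.3 Proof of Proposition 1

By symmetry, it suffices to treat $\langle K,T^{\mathbf y}_{s_2-1}\rangle$.

(i) By (S.2), this term equals $\langle K-T^{\mathbf x}_m,T^{\mathbf y}_{s_2-1}\rangle$ for every $m$. Since $\|T^{\mathbf y}_{s_2-1}\|_{L^2}=O(1)$, it is $O(\epsilon^{m+1})$. When $\log p\asymp\log q$, this is $o(\epsilon^{s_1}\delta^{s_2})$ for a large enough fixed $m$.

(ii) The term is zero by the first step in the proof of part 1, with $\mathbf x$ and $\mathbf y$ interchanged.

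(iii) We deduce (ii) by the classical argument for the density of polynomials. Let $u$ be a monomial of degree below $s_2$, and put $f(\mathbf x)=E\{u(\mathbf y)\mid\mathbf x\}-Eu(\mathbf y)$. Then $f$ is square-integrable and orthogonal to all polynomials of $\mathbf x$. For a unit vector $\mathbf w$, the function $\lambda\mapsto E\{f(\mathbf x)\exp(\lambda\mathbf w^{\mathrm T}\mathbf x)\}$ is analytic on $|\mathrm{Re}\,\lambda|<c/2$, and all its Taylor coefficients at zero vanish. It therefore vanishes on the imaginary axis. Uniqueness of Fourier transforms gives $f(\mathbf x)=0$ almost surely. $\square$

## S.4 Proof of Proposition 2

Let $\zeta$ and $\zeta'$ be independent standard normal variables. Let $W=\xi e^\zeta$, where $\xi$ is an independent uniform sign, and put $h(w)=\sin(2\pi\log|w|)$. For every integer $j\ge0$,

$$
E\{W^jh(W)\}=E(\xi^j)\,\mathrm{Im}\,e^{(j+2\pi i)^2/2}=0.\tag{S.3}
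$$

Let $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ have independent coordinates distributed as $W$, and let $\mathbf y=(Y_1,\dots,Y_q)^{\mathrm T}\sim N(\mathbf 0,\mathbf I_q)$ with $q\ge3$. Give $(\mathbf x,\mathbf y)$ the density $1+\omega$ with respect to the product of these laws, where

$$
\omega=\tfrac12\{h(X_1)\,\mathrm{sgn}(Y_1)+\mathrm{sgn}(X_1)\,\mathrm{sgn}(Y_1Y_2Y_3)\}.
$$

All four factors have mean zero and are bounded by one, so this is a density with the stated marginals.

Take $k_0(t)=l_0(t)=e^{-t}$, $\gamma_{\mathbf x}=p^{1/2}$ and $\gamma_{\mathbf y}=q^{1/2}$. A sum of $d$ independent copies of a centered nondegenerate variable with all moments finite has $2j$-th moment of exact order $d^j$. Hence (A1) holds with $\kappa_{\mathbf x}=\kappa_{\mathbf y}=1$. Since $\tau_{\mathbf x}=2e^2$ and $\tau_{\mathbf y}=2$, (A2) holds as well.

For monomials $f$ and $u$, (S.3) gives

$$
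\mathrm{cov}\{f(\mathbf x),u(\mathbf y)\}=\tfrac12E\{f(\mathbf x)\,\mathrm{sgn}(X_1)\}\,E\{u(\mathbf y)\,\mathrm{sgn}(Y_1Y_2Y_3)\}.
$$

This is zero when $\deg u<3$, and positive for $f=X_1$ and $u=Y_1Y_2Y_3$. So the covariance hypothesis holds with $(s_1,s_2)=(1,3)$, and these orders are attained.

Now HSIC is the integral of $KL\,\omega(\mathbf x_1,\mathbf y_1)\,\omega(\mathbf x_2,\mathbf y_2)$ with $\mathbf x_1,\mathbf x_2,\mathbf y_1,\mathbf y_2$ all independent. Multiplying out gives four terms. The two mixed terms vanish under the symmetry $(\mathbf x_1,\mathbf x_2)\mapsto(-\mathbf x_1,-\mathbf x_2)$, because $h$ is even. The term without $h$ is nonnegative by positive definiteness. Therefore $\mathrm{HSIC}(\mathbf x,\mathbf y)\ge A_pB_q/4$, where, with $X_{i1}$ the first coordinate of $\mathbf x_i$,

$$
\begin{aligned}
A_p&=E\{K(\mathbf x_1,\mathbf x_2)h(X_{11})h(X_{21})\},\\
B_q&=(1+4/q)^{-(q-1)/2}\,E\{e^{-(\zeta-\zeta')^2/q}\,\mathrm{sgn}(\zeta\zeta')\}.
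\end{aligned}
$$

The number $A_p$ depends only on $p$. It is positive because the Gaussian kernel has a strictly positive Fourier transform and $h(X_1)$ is not almost surely zero. Since $E\,\mathrm{sgn}(\zeta\zeta')=0$, dominated convergence gives

$$
qB_q\to-e^{-2}E\{(\zeta-\zeta')^2\,\mathrm{sgn}(\zeta\zeta')\}=\frac{4}{\pi e^2}.
$$

Finally, let $p\to\infty$ and choose $q\ge\max(p,A_p^{-2})$. Then

$$
\frac{\mathrm{HSIC}(\mathbf x,\mathbf y)}{\epsilon\,\delta^{3}}=p^{1/2}q^{3/2}\,\mathrm{HSIC}(\mathbf x,\mathbf y)\ge\frac{p^{1/2}\,qB_q}{4}\to\infty.\qquad\square
$$
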